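# On the efficiency of Carlin & Chib-type samplers relative to their own pseudo-prior draws

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Carlin & Chib-type sampler moves the index of a mixture model by selecting among independent draws from pseudo-priors. These draws could instead be weighted and averaged, and we ask whether running the chain is ever the better option. We prove that the asymptotic variance of the frozen sampler of Douc, Maire and Olsson is always at least the i.i.d. variance plus *twice* the variance of importance sampling from the same draws. For functions of the index, the same holds under exact refreshment, with optimal bridge sampling in place of importance sampling, and a similar bound holds for every reversible refreshment. When all pseudo-priors are sampled, we prove matching upper bounds, up to a factor that depends only on the overlap between the pseudo-priors and the mixture components. This also determines the cost of freezing. No other rule for selecting the index, reversible or not, reverses the comparison.

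## 1 Introduction

Consider a target distribution $\pi$ for a pair $(M,Z)$, where $M$ is a discrete index. The *pseudo-prior method* of Carlin and Chib [7] draws one candidate value of $Z$ for each index other than the current one, and then selects a new index with probability proportional to an importance weight. Douc, Maire and Olsson [10] distinguish three versions. The selected candidate may be replaced by an exact conditional draw (the *CC sampler*), updated by a Metropolis–Hastings step (the *MCC sampler*), or left as it is (the frozen, or *FCC, sampler*). They prove that freezing cannot decrease the asymptotic variance of functions of the index, and they find the loss to be small in simulations.

Apart from its starting point, the FCC sampler only visits pseudo-prior draws, and it computes the importance weight of every such draw. Each run therefore contains an importance sampling estimator at no extra cost. In the same way, each run of the CC sampler contains a bridge sampling estimator [19] of each mixture weight. This raises the question studied here: *how does the chain compare with the estimators that can be assembled from its own ingredients?*

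The answer has a simple form. For every square-integrable $f$, and every function $h$ of the index,

$$
v_{\rm FCC}(f)\ \ge\ \operatorname{Var}_\pi(f)+2\,v_{\rm IS}(f),\qquad
v_{\rm CC}(h)\ \ge\ \operatorname{Var}_\pi(h)+2\,v^*_{\rm BS}(h).
$$

Here $v_{\rm IS}$ and $v^*_{\rm BS}$ are the asymptotic variances of the two embedded estimators. Theorem 2 proves these bounds, together with one for the MCC sampler. Theorem 3 reverses all three up to a factor $\kappa$. This factor is always finite, and is bounded uniformly in the number of components, their weights and the refreshment kernels. It tends to one as the pseudo-priors improve. It also tends to one as the number of equiprobable components grows, provided that the variances of the density ratios stay bounded. Theorem 10 treats arbitrary selection rules.

The closest earlier result that we know is due to Deligiannidis and Lee [8]. They show that the independence Metropolis–Hastings sampler has at least the variance of self-normalised importance sampling, and they characterise the functions with finite asymptotic variance. Their inequality is the case of Theorem 10 with two identical components, the Metropolis rule and no refreshment. For samplers with several independent proposals, such as iterated sampling importance resampling (i-SIR), earlier work gives variance bounds under bounded weights [2], the dependence on the number of proposals [14], and Peskun orderings and convergence rates [5, 22]. Our results apply to i-SIR with no condition on the weights (Remark 12).

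In model choice, Han and Carlin [11] compare product-space samplers empirically with separate estimation of the marginal likelihoods. Bartolucci, Scaccia and Mira [3] apply bridge sampling to reversible jump output. For exact refreshment, our lower bound is close in spirit to the likelihood theory of Monte Carlo integration in [13, 21]. We are not aware of earlier versions of the bounds for the FCC and MCC samplers, or of the matching upper bounds.

The paper is organised as follows. Section 2 fixes the notation, and Section 3 describes the samplers and their competitors. Section 4 contains the results and proofs. Section 5 evaluates the bounds on the Gaussian example of [10], and Section 6 concludes.

## 2 Preliminaries

### 2.1 Notation

For a probability measure $\mu$, let $L^2_0(\mu)$ be the space of centred functions in $L^2(\mu)$. We set $\chi^2(\nu\mid\mu)=\operatorname{Var}_\mu(\mathrm d\nu/\mathrm d\mu)$ if $\nu\ll\mu$, and $\chi^2(\nu\mid\mu)=\infty$ otherwise. We use the conventions $0/0=0\cdot\infty=0$.

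Let $S$ be a $\mu$-invariant Markov kernel with stationary chain $(Y_k)$. The asymptotic variance of $f\in L^2_0(\mu)$ is

$$
v(f,S)=\limsup_{N\to\infty}\frac1N\operatorname{Var}\Big(\sum_{k=1}^N f(Y_k)\Big)\in[0,\infty].
$$

A reversible kernel is called *positive* if it is a positive semidefinite operator on $L^2(\mu)$.

### 2.2 Mixture models

The target is $\pi(\{j\}\times \mathrm dz)=\pi_j\,p_j(\mathrm dz)$ on $\{1,\dots,n\}\times\mathsf Z$. Here $n\ge2$, all $\pi_j$ are positive, and the $p_j$ are probability measures. The pseudo-priors $\rho_j$ are probability measures with $p_j\ll\rho_j$. We write

$$
r_j=\frac{\mathrm dp_j}{\mathrm d\rho_j},\qquad w_j=\pi_jr_j,\qquad \chi_j^2=\chi^2(p_j\mid\rho_j)\in[0,\infty].
$$

In practice the weights $w_j$ are known up to a common factor, while the $\pi_j$ are unknown.

The inner product and norm of $L^2(\pi)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, and $f_j$ stands for $f(j,\cdot)$. Throughout, $f$ is an element of $L^2_0(\pi)$, and $h$ is an element of $L^2_0(\pi)$ that depends on the index only.

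## 3 Carlin & Chib-type samplers and their competitors

Following [9, 20], we allow an iteration to use only some of the pseudo-priors. For each $m$, let $s(\cdot\mid m)$ be a distribution on the subsets of $\{1,\dots,n\}$ that contain $m$. Let $K_m$ be a $p_m$-reversible Markov kernel.

> **Algorithm 1** (CC-type sampler). Given the state $(m,z)$:
>
> (i) draw $A\sim s(\cdot\mid m)$;
>
> (ii) set $U_m=z$, and draw $U_j\sim\rho_j$ independently for $j\in A\setminus\{m\}$;
>
> (iii) select $m'\in A$ with probability proportional to $s(A\mid m')\,w_{m'}(U_{m'})$;
>
> (iv) draw $z'\sim K_{m'}(U_{m'},\cdot)$ and move to $(m',z')$.

We call the sampler *full* if $A$ is always $\{1,\dots,n\}$. The samplers of [10] are full. The kernel $K_j$ is the identity for FCC, a Metropolis–Hastings kernel for MCC, and $K_j(z,\cdot)=p_j$ for CC. We refer to the last choice as *exact refreshment*.

Let $P$ be the kernel taking $(m,z)$ to $(m',U_{m'})$, and let $Q$ be the kernel of Step (iv). The sampler has kernel $PQ$, and its frozen version has kernel $P$.

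Suppose that the current state $Y=(M,Z)$ has law $\pi$, and put $W=(A,(U_j)_{j\in A})$. The law of $(M,W)$ is

$$
s(A\mid m)\,w_m(u_m)\prod_{j\in A}\rho_j(\mathrm du_j).\tag{1}
$$

Step (iii) thus samples the conditional law of $M$ given $W$. Hence $Y$ and $Y'=(M',U_{M'})$ are conditionally i.i.d. given $W$. As for any data-augmentation kernel [16], it follows that $P$ is $\pi$-reversible and positive, and that

$$
\mathcal E(g):=\langle g,(I-P)g\rangle=\min_G\ \mathbb E\big[(g(Y)-G(W))^2\big],\qquad g\in L^2(\pi).\tag{2}
$$

The minimum is over square-integrable functions of $W$.

An iteration applies $K_j$ with probability $\pi_j$. It draws from $\rho_j$ in Step (ii) with probability

$$
q_j=\mathbb P(j\in A\setminus\{M\}),
$$

which we assume to be positive. For a full sampler, $q_j=1-\pi_j$. Both competitors below are given exactly this budget.

**Importance sampling.** Let $\hat\rho_j$ be the empirical distribution of the draws from $\rho_j$ made in Step (ii) during $N$ iterations. Consider the estimator

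$$
\sum_j\hat\rho_j(w_jf_j)\Big/\sum_j\hat\rho_j(w_j).
$$

The draws form initial segments of $n$ independent i.i.d. sequences. If the chain is ergodic, their lengths are asymptotic to $q_jN$. By the theorems of Anscombe and Slutsky, the estimator is then asymptotically normal with variance

$$
v_{\rm IS}(f)=\sum_{j=1}^n\frac{\operatorname{Var}_{\rho_j}(w_jf_j)}{q_j},
$$

whenever this is finite. In particular, $v_{\rm IS}(h)=\sum_j\pi_j^2h_j^2\chi_j^2/q_j$.

**Bridge sampling.** For every $\varphi\in L^2_0(p_j)$ we have $\pi_j=\rho_j(w_j(1-\varphi))/p_j(1-\varphi)$. Estimate the numerator from $q_jN$ draws from $\rho_j$, and the denominator from $\pi_jN$ steps of a separate stationary chain with kernel $K_j$. By the delta method, the smallest relative asymptotic variance over all bridge functions $1-\varphi$ is

$$
\beta_j=\inf_{\varphi\in L^2_0(p_j)}\Big\{\frac{\operatorname{Var}_{\rho_j}(r_j(1-\varphi))}{q_j}+\frac{v(\varphi,K_j)}{\pi_j}\Big\}.
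$$

Normalising the $n$ estimates to sum to one removes the unknown common factor. The resulting asymptotic variance for $h$ is

$$
v_{\rm BS}(h)=\sum_j\pi_j^2h_j^2\beta_j .
$$

We write $\beta_j^*$ and $v_{\rm BS}^*$ for these quantities under exact refreshment, where $v(\varphi,K_j)=p_j(\varphi^2)$. No separate chain is needed in that case, since Step (iv) supplies the i.i.d. draws from $p_j$. By the Cauchy–Schwarz inequality the optimum is $1-\varphi\propto(\pi_jr_j+q_j)^{-1}$, which is the bridge of Bennett [4] and Meng and Wong [19]. It gives

$$
\beta_j^*=\Big[\rho_j\Big(\frac{\pi_jq_jr_j}{\pi_jr_j+q_j}\Big)\Big]^{-1}-\frac1{\pi_j}-\frac1{q_j}<\infty .
$$

The quantity that will describe the chain itself is

$$
\begin{aligned}
L(h)&=\|h\|^2+\sum_j\pi_j^2h_j^2\,\ell_j,\\
\ell_j&=\inf_{\varphi\in L^2_0(p_j)}\Big\{\frac{2\operatorname{Var}_{\rho_j}(r_j(1-\varphi))}{q_j}+\frac{v(\varphi,K_j)+p_j(\varphi^2)}{\pi_j}\Big\}.
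\end{aligned}
$$

The expression in braces is the sum of those defining $\beta_j$ and $\beta_j^*$, so $\ell_j\ge\beta_j+\beta_j^*$. Under exact refreshment, $L(h)=\|h\|^2+2v^*_{\rm BS}(h)$. For a frozen sampler, $v(\varphi,K_j)$ is infinite unless $\varphi=0$, so $L(h)=\|h\|^2+2v_{\rm IS}(h)$.

## 4 Theoretical results

### 4.1 Asymptotic variance of a product of two reversible kernels

We first recall two standard facts [6, 12]. Let $S$ be a self-adjoint contraction on $L^2(\pi)$, and let $\mu_f$ be the spectral measure of $f$ on $[-1,1]$. Then

$$
R(f,S):=\int\frac{\mu_f(\mathrm d\xi)}{1-\xi}=\sup_{g\in L^2(\pi)}\big\{2\langle f,g\rangle-\langle g,(I-S)g\rangle\big\}.\tag{3}
$$

If $S$ is a $\pi$-reversible Markov kernel, then

$$
v(f,S)=\int\frac{1+\xi}{1-\xi}\,\mu_f(\mathrm d\xi)=2R(f,S)-\|f\|^2.\tag{4}
$$

Both identities hold in $[0,\infty]$.

The kernel $PQ$ need not be reversible. The next result reduces its analysis to that of the frozen sampler. It is a version of the variational formula for parallel sums of operators [1].

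**Theorem 1.** *We have*

$$
v(h,PQ)=\min_{d\in L^2_0(\pi)}\big\{v(h-d,P)+v(d,Q)\big\}.
$$

The choice $d=0$ gives the comparison of the MCC and FCC samplers that is derived in [10] from [18], without the summability assumption made there.

*Proof.* Let $B=P^{1/2}$. By (4), $v(f,P)=\|f\|^2+2R(Bf,P)$. If $R(d,Q)<\infty$, then (3) shows that $d$ is orthogonal to every fixed point of $Q$, and hence to $h$. Consequently, for all $d\in L^2_0(\pi)$,

$$
v(h-d,P)+v(d,Q)=\|h\|^2+2\big\{R(B(h-d),P)+R(d,Q)\big\}.\tag{5}
$$

Since $Qh=h$, we have $\langle h,(PQ)^kh\rangle=\langle Bh,(BQB)^{k-1}Bh\rangle$ for $k\ge1$. The sums $\sum_{k=1}^{N-1}(1-k/N)\xi^{k-1}$ converge to $1/(1-\xi)$, monotonically on $[0,1]$ and boundedly on $[-1,0]$. The spectral theorem for $BQB$ therefore gives $v(h,PQ)=\|h\|^2+2c$, where

$$
c=R(Bh,BQB)=\sup_g\big\{2\langle h,Bg\rangle-\langle g,(I-P)g\rangle-\langle Bg,(I-Q)Bg\rangle\big\}.
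$$

Writing $h=(h-d)+d$ inside the supremum gives $c\le R(B(h-d),P)+R(d,Q)$ for every $d$.

Conversely, suppose that $c<\infty$. Then the linear functional

$$
\big((I-P)^{1/2}g,\ (I-Q)^{1/2}Bg\big)\longmapsto\langle h,Bg\rangle
$$

is well defined on a subspace of $L^2(\pi)\oplus L^2(\pi)$, and has norm at most $\sqrt c$. By the Riesz theorem it is represented by a pair $(a,b)$ with $\|a\|^2+\|b\|^2\le c$.

Put $d=(I-Q)^{1/2}b$, which is centred. By (3), $R(d,Q)\le\|b\|^2$. Moreover, $\langle B(h-d),g\rangle=\langle a,(I-P)^{1/2}g\rangle$ for all $g$, so $R(B(h-d),P)\le\|a\|^2$. Together with (5), this proves the claim. $\square$

### 4.2 CC-type samplers vs. importance sampling and bridge sampling

**Theorem 2.** *Every sampler of the form given in Algorithm 1 satisfies*

$$
v(f,P)\ \ge\ \|f\|^2+2v_{\rm IS}(f)\tag{6}
$$

*and*

$$
v(h,PQ)\ \ge\ L(h)\ \ge\ \|h\|^2+v_{\rm BS}(h)+v^*_{\rm BS}(h).\tag{7}
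$$

*Proof.* Let $\mathcal C$ be the set of bounded functions $\gamma$ with $\rho_j(\gamma_j)=0$ for all $j$. For $\gamma\in\mathcal C$, define

$$
\Gamma=\sum_{j\in A\setminus\{M\}}\gamma_j(U_j),\qquad G_\gamma(W)=\sum_{j\in A}\gamma_j(U_j)=\gamma(Y)+\Gamma .\tag{8}
$$

The point of this definition is that $G_\gamma$ does not depend on which index is the current one.

Given $(Y,A)$, the terms of $\Gamma$ are independent and centred. Hence $\mathbb E[\Gamma\mid Y]=0$ and $\mathbb E[\Gamma^2]=\sum_jq_j\rho_j(\gamma_j^2)$. Also $\langle f,\gamma\rangle=\sum_j\operatorname{Cov}_{\rho_j}(w_jf_j,\gamma_j)$. Maximising over each $\gamma_j$ separately gives

$$
v_{\rm IS}(f)=\sup_{\gamma\in\mathcal C}\big\{2\langle f,\gamma\rangle-\mathbb E[\Gamma^2]\big\}.\tag{9}
$$

Both sides are infinite if some $w_jf_j$ is not in $L^2(\rho_j)$.

Now take $g=f+\gamma$ and $G=G_\gamma$ in (2). This gives

$$
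\mathcal E(f+\gamma)\le\mathbb E[(f(Y)-\Gamma)^2]=\|f\|^2+\mathbb E[\Gamma^2].
$$

By (3), $R(f,P)\ge\|f\|^2+2\langle f,\gamma\rangle-\mathbb E[\Gamma^2]$. Inequality (6) follows from (9) and (4).

For (7), we claim that

$$
L(h)=\inf_{d\in L^2_0(\pi)}\big\{\|h-d\|^2+2v_{\rm IS}(h-d)+v(d,Q)\big\}.\tag{10}
$$

The kernel $Q$ never changes the index, so $v(d,Q)=\infty$ unless $p_j(d_j)=0$ for all $j$. In that case

$$
v(d,Q)=\sum_j\pi_jv(d_j,K_j),\qquad \|h-d\|^2=\|h\|^2+\sum_j\pi_jp_j(d_j^2).
$$

The infimum therefore splits over $j$. If $h_j=0$, the choice $d_j=0$ is optimal. Otherwise, the substitution $d_j=h_j\varphi$ produces $\pi_j^2h_j^2\ell_j$. This proves (10).

Theorem 1, (6) applied to $h-d$, and (10) give $v(h,PQ)\ge L(h)$. The remaining inequality follows from $\ell_j\ge\beta_j+\beta_j^*$. $\square$

For full samplers these bounds can be reversed. Put

$$
\theta=\max_{i\ne j}\frac{\pi_i}{1-\pi_j}\le1 .
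$$

For equiprobable components, $\theta=1/(n-1)$.

**Theorem 3.** *Consider a full sampler. Let $\nu_1,\dots,\nu_n$ be any probability measures on $\mathsf Z$, and let $x,y<\infty$ satisfy $\chi^2(\nu_j\mid\rho_j)\le x$ and $\chi^2(\nu_j\mid p_j)\le y$ for all $j$. Set*

$$
\kappa=(1+y)(1+9\theta x).
$$

*Then*

$$
v(f,P)\le\kappa\big\{\|f\|^2+2v_{\rm IS}(f)\big\}\qquad\text{and}\qquad v(h,PQ)\le\kappa L(h).
$$

*Proof.* We may assume that $v_{\rm IS}(f)<\infty$. Let $\mathbf E$ denote expectation when $U_1,\dots,U_n$ are independent with $U_j\sim\rho_j$. The functions $w_j$, $f_j$ and $g_j$ are evaluated at $U_j$. By (1), the expectation in (2) equals $\sum_j\mathbf E[w_j(g_j-G)^2]$.

For a random vector $X=(X_1,\dots,X_n)$ with $X_j=0$ on $\{w_j=0\}$, put

$$
\|X\|_w^2=\sum_j\mathbf E[X_j^2/w_j].
$$

Lemma 5 below provides such a vector $\psi$ with

$$
\sum_j\psi_j=0,\qquad \mathbf E[\psi_j\mid U_j]=w_jf_j,\qquad 2\|\psi\|_w^2-\|f\|^2\le\kappa\big\{\|f\|^2+2v_{\rm IS}(f)\big\}.\tag{11}
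$$

We use $\psi$ as a flow is used in Thomson's principle [17]. For $g\in L^2(\pi)$ and the minimiser $G$ in (2), the Cauchy–Schwarz inequality gives

$$
\langle f,g\rangle=\sum_j\mathbf E[\psi_jg_j]=\sum_j\mathbf E[\psi_j(g_j-G)]\le\|\psi\|_w\,\mathcal E(g)^{1/2}.
$$

Hence $R(f,P)\le\|\psi\|_w^2$, and the first bound follows from (4) and (11). The second follows from the first, Theorem 1 and (10), because $\kappa\ge1$. $\square$

**Remark 4.** Three choices of $\nu_j$ are useful.

(a) The choice $\nu_j=p_j$ gives $\kappa=1+9\theta\max_j\chi_j^2$. For equiprobable components with bounded $\chi_j^2$, this is $1+O(1/n)$. Thus (6) and the first inequality in (7) are asymptotically exact, and the coefficients $1$ and $2$ in the bounds stated in the introduction cannot be increased.

(b) The choice $\nu_j=\rho_j$ gives $\kappa=1+\max_j\chi^2(\rho_j\mid p_j)$.

(c) A finite $\kappa$ is always available. Define the overlaps

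$$
H_j=\rho_j\Big(\frac{2r_j}{1+r_j}\Big)\in(0,1],\qquad H=\min_jH_j .
$$

Note that $H_j\ge\rho_j(r_j\wedge1)$, which is one minus the total variation distance between $p_j$ and $\rho_j$. Let $\nu_j$ have density $2r_j/\{H_j(1+r_j)\}$ with respect to $\rho_j$. Then

$$
2+\chi^2(\nu_j\mid\rho_j)+\chi^2(\nu_j\mid p_j)=\rho_j\Big[\Big(\frac{\mathrm d\nu_j}{\mathrm d\rho_j}\Big)^2\frac{1+r_j}{r_j}\Big]=\frac2{H_j}.
$$

Theorem 3 therefore holds with

$$
\kappa=(2/H-1)(18/H-17)\le36/H^2 .
$$

This constant does not depend on $n$, the $\pi_j$ or the $K_j$, and it tends to one as $H\to1$.

**Lemma 5.** *In the setting of Theorem 3, if $v_{\rm IS}(f)<\infty$, there is a vector $\psi$ satisfying* (11).

*Proof.* Write $V=\|f\|^2$ and $J=v_{\rm IS}(f)$. Define the following functions of $U_j$, and the constants $a_j$:

$$
F_j=w_jf_j,\qquad a_j=\mathbf E[F_j],\qquad t_j=\pi_j\frac{\mathrm d\nu_j}{\mathrm d\rho_j},\qquad\Phi_j=\frac{F_j-a_jt_j}{q_j}.
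$$

The variables $F_j$, $t_j$ and $\Phi_j$ are square-integrable. They vanish on $\{w_j=0\}$, since $\nu_j\ll p_j$. We have $\mathbf E[t_j]=\pi_j$ and, because $q_j=1-\pi_j$, also $\mathbf E[\Phi_j]=a_j$. The assumptions on $\nu_j$ give

$$
\operatorname{Var}(t_j)\le x\pi_j^2,\qquad\mathbf E\Big[\frac{t_j^2}{w_j}\Big]\le(1+y)\pi_j,\qquad\mathbf E\Big[\frac{(w_j-t_j)^2}{w_j}\Big]\le y\pi_j .
$$

Since $a_j=\operatorname{Cov}_\pi(f,\mathbf 1\{M=j\})$, we have $\sum_ja_j=0$ and $a_j^2\le\pi_jq_jV$.

Set

$$
\psi_j=\sum_{i\ne j}(t_i\Phi_j-t_j\Phi_i).
$$

By antisymmetry, $\sum_j\psi_j=0$. Moreover, $\mathbf E[\psi_j\mid U_j]=q_j\Phi_j+a_jt_j=F_j$. It remains to bound $\|\psi\|_w$.

Put $\eta=\psi-F$. Then $\mathbf E[\eta_j\mid U_j]=0$. Let a bar denote centring, and let $D_j=\sum_{i\ne j}\bar F_i/q_i$. From $\eta_j=\sum_{i\ne j}(\bar t_i\Phi_j-t_j\bar\Phi_i)$ we obtain $\eta=X^0+X^1+X^2+X^3$, where

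$$
X^0_j=-w_jD_j,\qquad X^1_j=(w_j-t_j)D_j,\qquad X^2_j=t_j\sum_{i\ne j}\frac{a_i\bar t_i}{q_i},\qquad X^3_j=\Phi_j\sum_{i\ne j}\bar t_i .
$$

Each of these is a function of $U_j$ multiplied by a sum of independent centred variables that do not involve $U_j$. Using $\sum_{j\ne i}\pi_j=q_i$ and $\pi_i\le\theta$, we find

$$
\|X^0\|_w^2=J,\qquad\|X^1\|_w^2\le yJ,\qquad\|X^2\|_w^2\le x(1+y)\sum_i\frac{a_i^2\pi_i^2}{q_i}\le\theta x(1+y)V .
$$

Since $\sum_{i\ne j}\pi_i^2\le\theta q_j^2$, we also have $\|X^3\|_w^2\le\theta x\,\|(F_j-a_jt_j)_j\|_w^2$. Furthermore,

$$
\|(F_j-a_jw_j)_j\|_w^2=V-\sum_j(2-\pi_j)a_j^2\le V,\qquad\|(a_j(w_j-t_j))_j\|_w^2\le y\sum_j\pi_ja_j^2\le\frac{yV}4 .
$$

The triangle inequality now gives

$$
\|X^3\|_w^2\le\theta x(1+\sqrt y/2)^2V\le\tfrac54\theta x(1+y)V .
$$

As $(1+\sqrt5/2)^2<9/2$, it follows that

$$
\|\eta-X^0\|_w^2\le\Big(\sqrt{yJ}+\sqrt{\tfrac92\theta x(1+y)V}\Big)^2\le\frac{y+9\theta x(1+y)}2\,(2J+V)=\frac{\kappa-1}2\,(V+2J).
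$$

Finally, we use two orthogonality relations for the inner product $\langle\cdot,\cdot\rangle_w$ associated with $\|\cdot\|_w$. First, $\langle F,\eta\rangle_w=\sum_j\mathbf E[f_j\eta_j]=0$. Second, $\mathbf E[\bar F_j\eta_j]=0$ and $\sum_j\eta_j=-\sum_j\bar F_j$, so

$$
\langle X^0,\eta\rangle_w=-\mathbf E\Big[\sum_i\frac{\bar F_i}{q_i}\sum_j\eta_j\Big]=J=\|X^0\|_w^2 .
$$

Therefore $\|\psi\|_w^2=V+J+\|\eta-X^0\|_w^2$, which yields $2\|\psi\|_w^2-V\le\kappa(V+2J)$. $\square$

**Remark 6.** The order $H^{-2}$ in Remark 4(c) is optimal for the first bound of Theorem 3. Take $n=2$, $\mathsf Z=\{1,2,3\}$ and $\pi_2=\varepsilon^2$, with

$$
\rho_1=(1-\varepsilon-\varepsilon^2,\ \varepsilon,\ \varepsilon^2),\qquad\rho_2=(1-\varepsilon^2,\ \varepsilon^2,\ 0).
$$

Let $r_1(1)=\varepsilon^2$, $r_1(2)=1$ and $r_2(1)=\varepsilon$. The values $r_1(3)$ and $r_2(2)$ are fixed by normalisation. As $\varepsilon\to0$, we have $\varepsilon\le H=O(\varepsilon)$.

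Define $f$ by $w_1f_1=\mathbf 1_{\{1\}}/\rho_1(1)$ and $w_2f_2=-\mathbf 1_{\{2\}}/\rho_2(2)$. Then $\|f\|^2\sim2\varepsilon^{-2}$ and $v_{\rm IS}(f)\sim\varepsilon^{-2}$. For $g(m,z)=\mathbf 1\{z=1\}$ we have $\langle f,g\rangle=1$ and

$$
\mathcal E(g)=\mathbf E\Big[\frac{w_1w_2}{w_1+w_2}(g_1-g_2)^2\Big]\le\mathbf E\big[(w_1\wedge w_2)(g_1-g_2)^2\big]\le(2+\varepsilon)\varepsilon^4 .
$$

By (3) and (4), $v(f,P)\ge2/\mathcal E(g)-\|f\|^2\ge(1+o(1))\varepsilon^{-4}$. The ratio of the two sides of (6) is therefore at least $(\frac14+o(1))H^{-2}$.

### 4.3 Consequences

The first consequence determines the cost of freezing.

**Corollary 7.** *Let $v_{\rm FCC}$ and $v_{\rm CC}$ be the asymptotic variances of the full FCC and CC samplers, and let $\kappa$ be as in Theorem 3.*

(a) *We have $v_{\rm FCC}(f)<\infty$ if and only if $w_jf_j\in L^2(\rho_j)$ for all $j$. In contrast, $v_{\rm CC}(h)$ is always finite.*

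(b) *For $h\ne0$,*

$$
\frac1\kappa\,\frac{\|h\|^2+2v_{\rm IS}(h)}{\|h\|^2+2v^*_{\rm BS}(h)}\le\frac{v_{\rm FCC}(h)}{v_{\rm CC}(h)}\le\kappa\,\frac{\|h\|^2+2v_{\rm IS}(h)}{\|h\|^2+2v^*_{\rm BS}(h)} .
$$

(c) *If $w_j\le cq_j$ for all $j$, then $v_{\rm FCC}(h)\le\kappa(1+c)\,v_{\rm CC}(h)$.*

*Proof.* Parts (a) and (b) follow from Theorems 2 and 3 and Remark 4(c). For (c), note that every $\varphi\in L^2_0(p_j)$ satisfies

$$
\chi_j^2=\operatorname{Cov}_{\rho_j}(r_j(1-\varphi),r_j)+\operatorname{Cov}_{p_j}(\varphi,r_j).
$$

The Cauchy–Schwarz inequality gives $\chi_j^4\le\beta_j^*\{q_j\chi_j^2+\pi_j\operatorname{Var}_{p_j}(r_j)\}$. Since $\pi_j\operatorname{Var}_{p_j}(r_j)\le\rho_j(w_j(r_j-1)^2)\le cq_j\chi_j^2$, we obtain $\chi_j^2/q_j\le(1+c)\beta_j^*$. Now apply (b). $\square$

For a general kernel $K_j$, the best bridge function is not explicit. For the refreshment used in the experiments of [10], plain importance sampling already beats the chain.

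**Corollary 8.** *If each $K_j$ is the independence Metropolis–Hastings kernel with proposal $\rho_j$, then*

$$
v(h,PQ)\ge\|h\|^2+\sum_j\frac{2\pi_j^2h_j^2\chi_j^2}{q_j+2\pi_j}.
$$

The sum is at least $\sum_j\pi_j^2h_j^2\chi_j^2/(q_j+\pi_j)$. This is the variance of importance sampling from the pooled draws of Steps (ii) and (iv).

*Proof.* By [8, Theorem 2 and Proposition 2], $v(\varphi,K_j)\ge\rho_j(r_j^2\varphi^2)$ for all $\varphi\in L^2_0(p_j)$, including when the right-hand side is infinite. Let $a$ and $b$ be the standard deviations of $r_j(1-\varphi)$ and $r_j\varphi$ under $\rho_j$. Then $a+b\ge\chi_j$, so

$$
\frac{2a^2}{q_j}+\frac{b^2}{\pi_j}\ge\frac{\chi_j^2}{q_j/2+\pi_j}.
$$

This is a lower bound on $\ell_j$, and (7) completes the proof. $\square$

One may also *Rao–Blackwellise* the chain, by averaging $f$ over the selection probabilities of Step (iii) at each iteration. This does not change the ranking.

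**Corollary 9.** *The Rao–Blackwellised estimator has asymptotic variance at least $v_{\rm IS}(f)$ for a frozen sampler. Under exact refreshment, its asymptotic variance for $h$ is at least $v^*_{\rm BS}(h)$.*

*Proof.* In the second case put $f=h$. In both cases $Qf=f$ and $Q$ is positive. Hence, with $B=P^{1/2}$,

$$
c_k:=\langle f,(PQ)^kf\rangle=\langle Bf,(BQB)^{k-1}Bf\rangle\ge0,\qquad k\ge1 .
$$

The Rao–Blackwellised term is $\mathbb E[f(Y)\mid W]=\mathbb E[f(Y')\mid W]$. By the Markov property, its autocovariance at lag $k\ge0$ is $c_{k+1}$. Its asymptotic variance is therefore

$$
c_1+2\sum_{k\ge2}c_k\ \ge\ \sum_{k\ge1}c_k=\frac{v(f,PQ)-\|f\|^2}2 .
$$

Theorem 2 completes the proof. $\square$

### 4.4 Other selection rules

Replace Step (iii) by $m'\sim T_W(m,\cdot)$. Here $T_W$ is any stochastic matrix on $A$, measurable in $W$, that leaves the selection probabilities of Step (iii) invariant. This includes Metropolised rules [9, 15] and non-reversible ones. Denote by $\tilde P$ the resulting kernel of Steps (i)–(iii). It leaves $\pi$ invariant.

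**Theorem 10.** *Suppose that, for some $\epsilon\in(0,1]$, every $K_j$ has its spectrum in $[-1+\epsilon,1]$. Then*

$$
v(f,\tilde PQ)\ge\inf_{d\in L^2_0(\pi)}\big\{v_{\rm IS}(f-d)+v(d,Q)\big\}.
$$

*In particular, $v(f,\tilde P)\ge v_{\rm IS}(f)$ and $v(h,\tilde PQ)\ge v_{\rm BS}(h)$.*

The spectral condition holds for all positive kernels, and so for frozen samplers and for exact refreshment.

*Proof.* Let $S$ be a $\pi$-invariant kernel and $\lambda\in(0,1)$. Define

$$
v_\lambda(f,S)=\|f\|^2+2\sum_{k\ge1}\lambda^k\langle f,S^kf\rangle .
$$

This is the average over $N\ge1$ of the ratios $N^{-1}\operatorname{Var}(\sum_{k\le N}f(Y_k))$, with weights $(1-\lambda)^2N\lambda^{N-1}$. Hence $\limsup_{\lambda\uparrow1}v_\lambda(f,S)\le v(f,S)$. Moreover, if $f=g-\lambda Sg$, then

$$
v_\lambda(f,S)=2\langle f,g\rangle-\|f\|^2=\|g\|^2-\|\lambda Sg\|^2.\tag{12}
$$

Assume that $\bar v=v(f,\tilde PQ)$ is finite. Put $g=(I-\lambda\tilde PQ)^{-1}f$, $u=\lambda Qg$ and $d_\lambda=g-u$. Then $f-d_\lambda=u-\tilde Pu$. Applying (12) to $\tilde PQ$ and to $Q$, and then Lemma 11 below, we get

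$$
v_\lambda(f,\tilde PQ)=\big(\|g\|^2-\|u\|^2\big)+\big(\|u\|^2-\|\tilde Pu\|^2\big)\ge v_\lambda(d_\lambda,Q)+v_{\rm IS}(f-d_\lambda).\tag{13}
$$

The quadratic form $v_\lambda(\cdot,Q)$ has spectral multiplier $(1+\lambda\xi)/(1-\lambda\xi)\ge\epsilon/2$. By (13), $\|d_\lambda\|^2\le C$ for some $C$ and all $\lambda$ close to one. So $d_\lambda$ converges weakly to some $d\in L^2_0(\pi)$ along a sequence $\lambda\uparrow1$.

The derivative of the multiplier in $\lambda$ is at least $-2$. Thus, for fixed $\lambda_0<\lambda$,

$$
v_\lambda(d_\lambda,Q)\ge v_{\lambda_0}(d_\lambda,Q)-2C(1-\lambda_0).
$$

The bounded nonnegative form $v_{\lambda_0}(\cdot,Q)$ is weakly lower semicontinuous. So is $v_{\rm IS}$, by (9). Passing to the limit in (13) gives

$$
\bar v\ge v_{\lambda_0}(d,Q)+v_{\rm IS}(f-d)-2C(1-\lambda_0).
$$

As $\lambda_0\uparrow1$, we have $v_{\lambda_0}(d,Q)\to v(d,Q)$ by (4). This proves the main inequality.

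If $Q=I$, only $d=0$ makes $v(d,Q)$ finite, which gives the first special case. For $f=h$, splitting the infimum over $j$ as in the proof of (10) gives $v_{\rm BS}(h)$. $\square$

**Lemma 11.** *For all $u\in L^2(\pi)$, we have $\|u\|^2-\|\tilde Pu\|^2\ge v_{\rm IS}(u-\tilde Pu)$.*

*Proof.* Let $Y\sim\pi$, and let $Y'$ be the state after the modified Step (iii). By the invariance property of $T_W$, the pairs $(Y,W)$ and $(Y',W)$ have the same law. With the notation of (8),

$$
\langle u,\gamma\rangle=\mathbb E[u(Y)G_\gamma(W)]=\mathbb E[u(Y')G_\gamma(W)]=\langle\tilde Pu,\gamma\rangle+\mathbb E[u(Y')\Gamma].
$$

Put $\Delta=u(Y')-\tilde Pu(Y)$. Since $\mathbb E[\Gamma\mid Y]=0$, we obtain

$$
2\langle u-\tilde Pu,\gamma\rangle-\mathbb E[\Gamma^2]=2\mathbb E[\Delta\Gamma]-\mathbb E[\Gamma^2]\le\mathbb E[\Delta^2]=\|u\|^2-\|\tilde Pu\|^2 .
$$

Take the supremum over $\gamma\in\mathcal C$ and use (9). $\square$

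**Remark 12.** Let $\pi_j=1/n$, $p_j=p$ and $\rho_j=\rho$ for all $j$, put $r=\mathrm dp/\mathrm d\rho$, and let $f$ depend on $z$ only. The $Z$-component of the full FCC sampler is then i-SIR with $n-1$ proposals per iteration, and (6) reads

$$
v_{\text{i-SIR}}(f)\ge p(f^2)+\frac{2\rho(r^2f^2)}{n-1}.
$$

For any other selection rule, Theorem 10 gives the lower bound $\rho(r^2f^2)/(n-1)$. This covers the multiple-try independence sampler of [22]. The latter bound is attained when $n=2$, $\rho=p$ and the rule always switches the index, so the constant in Theorem 10 cannot be improved.

## 5 Numerical illustration

Consider the Gaussian mixture of [10, Section 5.1]. It has $\pi_1=\pi_2=1/2$, components $\mathsf N(-1,0.2)$ and $\mathsf N(1,0.2)$, and pseudo-priors $\mathsf N(-0.5,0.15)$ and $\mathsf N(0.5,0.25)$. The MCC sampler uses the pseudo-priors as proposals. We take $h=(1,-1)$. All the values below come from closed formulas, and no simulation is involved.

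For $p=\mathsf N(\mu,\sigma^2)$, $\rho=\mathsf N(\mu+\delta,\tau^2)$ and $r=\mathrm dp/\mathrm d\rho$,

$$
\rho(r^2)=\frac{\tau^2}{\sigma\sqrt{2\tau^2-\sigma^2}}\,e^{\delta^2/(2\tau^2-\sigma^2)},\qquad\rho(\sqrt r)^2=\frac{2\sigma\tau}{\sigma^2+\tau^2}\,e^{-\delta^2/(2\sigma^2+2\tau^2)} .
$$

The first formula requires $2\tau^2>\sigma^2$; otherwise $\rho(r^2)=\infty$. We obtain $\chi_1^2\approx11.92$ and $\chi_2^2\approx1.35$.

Under the CC sampler, the index is a symmetric two-state chain with switching probability $\alpha=\mathbf E[r_1r_2/(r_1+r_2)]$, so $v_{\rm CC}(h)=1/\alpha-1$. The Cauchy–Schwarz inequality gives $2\alpha\ge\rho_1(\sqrt{r_1})^2\rho_2(\sqrt{r_2})^2$. Combining this with Theorem 2 and Corollary 8 gives the following asymptotic variances.

| Sampler | Chain average | Estimator from the same draws |
|---|---|---|
| FCC | at least 14.26 | about 6.6 (importance sampling) |
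| MCC | at least 5.42 | about 3.3 (importance sampling, pooled draws) |
| CC | at most 2.84 | at most 0.92 (bridge sampling) |

In this example, freezing costs a factor of more than five relative to exact refreshment. If the variance of the first pseudo-prior is lowered from $0.15$ to $0.10$, then $\chi_1^2=\infty$. The FCC and MCC samplers then have infinite asymptotic variance for the bounded function $h$, whereas $v_{\rm CC}(h)\le3.28$.

## 6 Conclusion

Up to a factor governed by the overlap alone, the asymptotic variance of the FCC sampler is the i.i.d. variance plus twice that of importance sampling. For functions of the index, the CC sampler stands in the same relation to optimal bridge sampling. In both cases the lower bound holds with no such factor, so weighting the draws gives at most half the variance of the chain average. The cost of freezing is governed by the gap between importance sampling and bridge sampling.

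The results have three limitations. For a general refreshment kernel, the competing estimator uses separate within-component chains and a bridge function that we have not made explicit. With refreshment, the two-sided bounds concern functions of the index only. Finally, Theorem 3 is restricted to full samplers. When only neighbouring indices are proposed, a matching upper bound would also have to reflect the geometry of the neighbourhood graph, and we leave this open.
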